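\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\ep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title[Two potentials with the same invariant measure]{The invariant measure of a fractional Langevin equation does not determine its potential}
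\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Langevin equation driven by Brownian motion, the invariant measure determines the potential. We show that this fails for fractional Brownian motion, already on the circle and arbitrarily close to the Brownian case. For every Hurst parameter in an interval $(1/2,H_0)$ we construct two smooth potentials with exactly the same stationary law, one of which has a barrier where the other has a well. The non-uniqueness holds on an open set of even densities. Hence the identifiability assumption behind drift estimators based on the invariant measure can fail for a smooth gradient model which is affine in one scalar parameter.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $B$ be a real fractional Brownian motion with Hurst parameter $H$, that is, a centered Gaussian process with $B_0=0$ and $\E|B_t-B_s|^2=|t-s|^{2H}$. We study the Langevin equation
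\begin{equation}\label{sde}
X_t=X_0+\int_0^t b(X_s)\,ds+\sigma B_t,\qquad b=-V',
\end{equation}
on the circle $\R/\mathbb Z$. Here $H$ and $\sigma>0$ are known and the potential $V$ is not. The stationary law of $X_t$ is denoted by $\nu_b$.

Panloup, Tindel and Varvenne \cite{PTV} estimate the drift of a fractional equation in $\R^d$ by fitting $\nu_b$ to the empirical measure of the observations. Their method rests on the assumption, called $(\mathbf{I_w})$, that $\nu_b$ identifies $b$ within the model. For $H=1/2$ they point out that this is automatic in dimension one and for gradient drifts \cite[Section 6.1]{PTV}. In the case of \eqref{sde} the reason is simply that $\nu_b\propto e^{-2V/\sigma^2}$. They leave open what happens for fractional noise. The results we know of are the following.

\noindent$\bullet$ Identifiability has been verified for the fractional Ornstein--Uhlenbeck process and small perturbations of it, in \cite[Section 6.2]{PTV} and by Haress and Richard \cite{HR}.

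\noindent$\bullet$ The stationary density is regular and depends regularly on the drift \cite{LPS}. Simulations and optimal path computations indicate that it is not of Boltzmann form \cite{GCM,MS}. Neither fact decides whether it determines $V$.

\noindent$\bullet$ For Brownian noise the only obstruction is a rotational part of the drift. Schwank and Drton \cite{SD} give structural conditions which remove it.

In this paper we answer the question negatively on the circle, for all $H>1/2$ close enough to $1/2$. Our drifts are one-dimensional, gradient and symmetric, so there is no rotation and no net current. The obstruction comes from the memory of the noise.

Here is the mechanism. A particle which has just climbed out of a deep well has received a long one-sided push. For $H>1/2$ the push persists, as a force $u$ which decreases with the time elapsed since the climb. If $H=1/2+\ep$ and the depth of the well is of order $\ep^{-2}$, this force is of order one and the rest of the noise is almost Brownian. The top of the potential is then crossed by two opposite streams, with the same flux $J$ and with speeds $u+b$ and $u-b$. Their total density
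\[
\frac{J}{u+b}+\frac{J}{u-b}
\]
is an even function of $b$. The decay of $u$ makes this ambiguity stable. We prescribe a density with a long plateau between two bottlenecks. The sign of $b$ on the plateau fixes the ages at which the streams reach the bottlenecks. These ages decide which bottleneck limits the flux, and that bottleneck in turn selects the sign of $b$. Both signs are self-consistent. Most of the work consists in turning this limiting picture into an exact equality of measures at fixed $\ep>0$.

Several tools are borrowed. The splitting of the noise into memory and innovation is used as in Hairer \cite{Ha}. Our density estimates adapt the method of Fournier--Printems \cite{FP} and Debussche--Romito \cite{DR}. The identification of the climbing path and the decomposition into cycles follow the pattern of Freidlin--Wentzell theory \cite{FW}. Expansions in $H-1/2$ appear in \cite{WMR}, and the persistence of the optimal noise after a rare event is observed in \cite{MS}.

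\section{Main results}

We first fix the notation and state the theorem. Then we describe the objects from which the two potentials are built.

\subsection{Notation}
We write $H=1/2+\ep$ with $0<\ep<10^{-3}$, and $\alpha=2-1/H$. We set $\theta=0.499$, and $\|\cdot\|_{\theta,I}$ is the $\theta$-H\"older seminorm on $I$. We put $\check f(x)=f(-x)$, and $O(h^\infty)$ means $O(h^p)$ for every $p$.

By self-similarity, the values of $\sigma$ and of the length of the circle are irrelevant. In the proofs we therefore choose the length freely and replace $\sigma B$ by
\[
B_t=\int_\R\big((t-r)_+^\ep-(-r)_+^\ep\big)\,dW_r ,
\]
where $W$ is a two-sided Wiener process for a filtration $(\cF_t)$. A \emph{stationary solution} is an adapted solution $(X_t)_{t\in\R}$ which is stationary jointly with the increments of $W$. The following fact is proved in Appendix \ref{appA}.

\begin{proposition}\label{erg}
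Let $b\in C^{0.1}$. Stationary solutions exist, and they all have the same marginal law $\nu_b$. For every solution and every $\Delta>0$, the measures $\frac1N\sum_{j<N}\delta_{X_{j\Delta}}$ converge a.s.\ to $\nu_b$. On bounded subsets of $C^{0.1}$, the map $b\mapsto\nu_b$ is continuous from the uniform to the weak topology.
\end{proposition}

When $b$ is odd, we always use a stationary solution whose law is invariant under $(X,W)\mapsto(-X,-W)$. The density of $\nu_b$ is denoted by $\rho_b$.

\subsection{Failure of identifiability}

\begin{theorem}\label{main}
There is $H_0>1/2$ with the following property. For every $H\in(1/2,H_0)$ and $\sigma>0$, there is a nonempty set $\mathcal O$ of positive even probability densities on $\R/\mathbb Z$, open in the $C^2$ topology among such densities, such that every $\rho\in\mathcal O$ is the stationary density of \eqref{sde} for two even potentials $V_+,V_-\in C^{1.1}$. At some point $x_*$ they satisfy
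\[
V_+(x_*)<V_+(0),\qquad V_-(x_*)>V_-(0).
\]
If $\rho\in C^\infty$, then $V_+,V_-\in C^\infty$.
\end{theorem}

The statistical consequence follows at once from Theorem \ref{main} and Proposition \ref{erg}.

\begin{corollary}
Let $H\in(1/2,H_0)$, take smooth $V_\pm$ as above, and set $b_\vartheta=-(1-\vartheta)V_-'-\vartheta V_+'$ for $\vartheta\in[0,1]$. These gradient drifts are pairwise distinct, but $(\mathbf{I_w})$ fails at $\vartheta=0$ and $\vartheta=1$. For data generated by either value, the empirical measure converges both to $\nu_{b_0}$ and to $\nu_{b_1}$. No estimator based on independent samples from the invariant measure is consistent on $[0,1]$.
\end{corollary}

\begin{remark}
The consistency theorems of \cite{PTV,HR} assume identifiability, so they are not contradicted. We do not prove Theorem \ref{main} for other values of $H$, nor on the real line under the coercivity assumption of \cite{PTV}. The compactness of the circle is needed in Lemma \ref{harnack}.
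\end{remark}

\subsection{Construction of the target}\label{target}
We choose, in this order, a small absolute constant $\eta$, a large number $n$, a large number $A$, and finally any sufficiently small $\ep$. Set
\[
m=\eta^{-2},\qquad t_0=2n/\eta,\qquad \ell=n+4m,\qquad \ell'=\ell+3/4,\qquad \kappa=\eta^2/\ell .
\]
Unless stated otherwise, the constants $c,C$ may depend on $\eta$ and $n$, but not on $A$, $\ep$ or the drift. \emph{Absolute} constants, which include those in $O(\eta)$, depend on none of these.

We define an odd function $g$ and an even function $w\ge1$ on the circle $\R/2L\mathbb Z$.

\noindent$\bullet$ On $[0,\ell]$ we put $w=1$. The function $g$ is a tent function of integral $\frac12\log\frac43$ on $[m,2m]$, a tent function of the opposite integral on $[n+2m,n+3m]$, and zero elsewhere.

\noindent$\bullet$ For $0\le s\le1/\ep$ we put $g=s$ and $w=1+s$ at the point
\begin{equation}\label{xs}
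x=\ell+1-(1+s)^{-1/2}+\tfrac{t_0}{3}\,\ep^{1/2}s^{3/2}.
\end{equation}

\noindent$\bullet$ The value of \eqref{xs} at $s=1/\ep$ defines $L-\ep$. On $[L-\ep,L]$, the function $w$ is constant and $g$ decreases linearly to $0$.

Thus $\exp(2\int_0^xg)$ equals $1$ on the \emph{inner bottleneck} $|x|\le m$ and on the \emph{outer bottlenecks} $\ell-m\le|x|\le\ell$. It equals $4/3$ on the \emph{plateaus} $2m\le|x|\le n+2m$. The bottom of the well is at $\pm L$, and $\ep L\to t_0/3$. We have $|g|\le w$ and $|g'|,|w'|\le2w^2$.

Define $a_\ep$ by $\int_0^\infty\E e^{i\xi B_s}ds=a_\ep^{-1}|\xi|^{-1/H}$. Let $c_\alpha|z|^{\alpha-1}$ be the kernel of the Fourier multiplier $|\nabla|^{-\alpha}$. As $\ep\to0$ we have $a_\ep\to1/2$ and $c_\alpha\sim\alpha/2$. Set
\begin{equation}\label{eb}
k(z)=a_\ep c_\alpha\big(|z|^{\alpha-1}-\ep^{2(\alpha-1)}\big)_+,\qquad e_b=k*(\log\rho_b)'-b .
\end{equation}
The kernel $k$ is supported in $[-\ep^2,\ep^2]$ and its mass tends to $1/2$. So $e_b$, which is defined wherever $\rho_b$ is positive nearby, measures the failure of Boltzmann's formula. Since $k$ is a mixture of triangular kernels with a continuum of widths, its Fourier transform is strictly positive. Hence
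\begin{equation}\label{determines}
b+e_b\ \text{ determines }\ \rho_b .
\end{equation}
We shall find two solutions of $b+e_b=g+g_1$ for every small odd function $g_1$.

\section{Preliminary results}

This section contains local estimates which are uniform in $\ep$. They rest on one observation. Every event on which we condition has probability at least $e^{-C/\ep^2}$, and the memory of the noise is Gaussian of size $\ep$. It therefore remains bounded under the conditioning.

\subsection{Memory and innovation}
For $t\ge0$ write
\[
B_{s+t}-B_s=M_s(t)+R_s(t),\qquad R_s(t)=\int_s^{s+t}(s+t-r)^\ep\,dW_r .
\]
The memory $M_s$ is $\cF_s$-measurable and the innovation $R_s$ is independent of $\cF_s$, also when $s$ is a stopping time. The kernel $((t+r)^\ep-r^\ep)/\ep$ converges in $L^2(\R_+)$ to $\log(1+t/r)$. The field $\ep^{-1}M_s(t)$ is locally H\"older in $L^2(\Omega)$ with any exponent below $1/2$, uniformly in $\ep$. The theorems of Kolmogorov and Fernique then give the following on bounded time intervals.

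\begin{itemize}
\item[(G1)] $\PP(\|R_s\|_\theta>\lambda)\le Ce^{-c\lambda^2}$, and $R_s$ converges in law to a Brownian motion.
\item[(G2)] $\PP(\sup_s\|M_s\|_\theta>\lambda)\le Ce^{-c\lambda^2/\ep^2}$. Moreover $(B,\ep^{-1}M)\to(W,M^0)$ in mean square for the uniform norm, where $M^0_s(t)=\int_{-\infty}^s\log(1+\frac t{s-r})\,dW_r$.
\end{itemize}
A direct computation also gives, for all $t,T>0$:
\begin{itemize}
\item[(G3)] $M_0(t)$ has standard deviation at most $C\ep t^H$. The part of it generated by $W$ before time $-T$ has standard deviation at most $C\ep\, tT^{H-1}$.
\end{itemize}
By (G1) and compactness, for small $\ep$ the probability that $R_s$ stays within a fixed distance of a path is bounded below, uniformly over the paths starting at $0$ in a H\"older ball. We call this the \emph{tube estimate}.

\subsection{Charts and a Harnack inequality}
Put $\varrho(x)=1/(40w(x))$ and $I_x=[x-\varrho(x),x+\varrho(x)]$. On $[x-10\varrho(x),x+10\varrho(x)]$ the ratio $w/w(x)$ lies in $[2/3,2]$. Let $[f]_\gamma$ be the supremum over $x$ of the $\gamma$-H\"older seminorm of $y\mapsto f(x+\varrho(x)y)/w(x)$ on $[-1,1]$. Throughout this section $b$ belongs to
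\[
\cA=\{b\text{ odd}:\ |b|\le4w,\ [b]_{0.1}\le A\},
\]
$X$ is a stationary solution, and $\nu=\nu_b$.

The \emph{chart} at $x$ is defined, with $\varrho=\varrho(x)$, by
\[
\tilde X_t=\frac{X_{\varrho^{1/H}t}-x}{\varrho},\qquad \tilde b(y)=\varrho^{1-\alpha}b(x+\varrho y),\qquad \tilde\PP=\frac{\PP}{\nu(I_x)} .
\]
The process $\tilde X$ solves the equation with drift $\tilde b$ and a noise $\tilde B$ distributed as $B$. Since $\varrho^{-\alpha}\to1$ uniformly, $|\tilde b|\le1$ on $[-10,10]$, and its $0.1$-H\"older seminorm there is at most $CA$. We call $\tilde\PP$ of an event its \emph{mass}, and $\tilde\nu$ is the distribution of $\tilde X_0$ under $\tilde\PP$.

\begin{lemma}\label{harnack}
For small $\ep$ we have $\nu(I_x)\ge e^{-C/\ep^2}$ for all $x$, and $\nu(I_y)\ge c\,\nu(I_x)$ whenever $|y-x|\le5\varrho(x)$.
\end{lemma}

\begin{proof}
Cut the circle into $O(\ep^{-2})$ consecutive arcs $J_j$ of equal length between $\ep/200$ and $\ep/100$. Every $I_x$ contains one of them. Let $a_j=-\ep^2\log\nu(J_j)$ and $T=10^{-4}\ep^2$, so that $T^H\asymp\ep$. As $|b|\le8/\ep$, in time $T$ the drift moves $X$ by less than a quarter of an arc.

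By (G3), given $X_0\in J_j$ we have $|M_0(T)|\le C(1+a_j)^{1/2}T^H$ with probability at least $1/2$. In that case $R_0(T)$ brings $X_0+B_T$ into the middle half of $J_{j+1}$ with probability at least $e^{-C(1+a_j)}$. Stationarity gives $a_{j+1}\le a_j+C\ep^2(1+a_j)$. Starting from the heaviest arc, we obtain $a_j\le C$ for all $j$.

It follows that a random variable $N$ with $\PP(N>\lambda)\le Ce^{-c\lambda^2/\ep^2}$ satisfies, in every chart,
\begin{equation}\label{memory}
\tilde\PP(N>\lambda)\le e^{-c\lambda^2/(2\ep^2)}\qquad\text{for }\lambda\ge\lambda_0,
\end{equation}
where $\lambda_0$ does not depend on $\ep$. In particular the event $\{|\tilde X_0|\le1,\ \|\tilde M_0\|_{\theta,[0,1]}\le\lambda_0\}$ has mass at least $1/2$. On this event, by the tube estimate, $\tilde X_0+\tilde B$ follows the segment to $(y-x)/\varrho$ within distance $1/10$ during $[0,1/10]$, with conditional probability at least $c$. The drift adds at most $1/10$, so $X$ ends in $I_y$.
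\end{proof}

Chaining this inequality gives $\tilde\nu([-10,10])\le C$.

\begin{lemma}\label{hit}
In any chart, let $\vs$ be the first time after $s\in[-1,1]$ at which $|\tilde X|\le9$. Then
\[
\tilde\PP(\vs\le1)\le C,\qquad\tilde\PP\big(\vs\le1,\ \|\tilde B\|_{\theta,[\vs,\vs+2]}>\lambda\big)\le Ce^{-c\lambda^2}.
\]
\end{lemma}

\begin{proof}
On $\{\vs\le1,\ \|\tilde M_\vs\|_\theta\le\lambda_0\}$, with conditional probability at least $1/2$ the path stays in $[-10,10]$ for a time $c$. The $\tilde\PP$-integral of the time spent there during $[-1,2]$ is at most $C$. Together with (G2) and \eqref{memory}, this proves the first bound. The second follows from the first, (G1) and \eqref{memory}.
\end{proof}

\subsection{Regularity of the defect}
The next result shows that $e_b$ is more regular than $b$. In a chart, $e_b$ becomes
\[
\tilde e=\varrho^{1-\alpha}e_b(x+\varrho\,\cdot)=\tilde k*(\log\tilde\rho)'-\tilde b .
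\]
Here $\tilde\rho$ is the density of $\tilde\nu$, and $\tilde k$ is the kernel \eqref{eb} with the cutoff $\ep^2$ replaced by $\ep^2/\varrho$. Note that $\tilde k\to\frac12\delta_0$, uniformly over charts.

\begin{proposition}\label{schauder}
In every chart $\|\tilde\rho\|_{C^{0.97}[-5,5]}\le C$. If $\tilde\rho\ge c_0>0$ on $[-4,4]$, then $\|\tilde e\|_{C^{0.13}[-2,2]}\le C(c_0)(1+A)$.
\end{proposition}

\begin{proof}
We drop the tildes on $X,B,b,\rho$, and set $\chi=\mathbf 1_{[-8,8]}$ and $\mu=\chi\tilde\nu$. Our test functions are $f=\varphi((\cdot-y_0)/h)$, where $\varphi$ ranges over a bounded set of Schwartz functions with Fourier transforms supported in a fixed annulus. Recall that bounds $|\mu(f)|\le Ch^{1+s}$, for $y_0$ in an interval, control the H\"older--Zygmund norm $C^s$ on smaller intervals.

Let $\tau=h^{1.99}$ and $T=h^{1.5}$. By Lemma \ref{hit}, outside an event of mass $O(h^\infty)$, a path which visits $[-8,8]$ during $[-T,T]$ stays in $(-9,9)$ during that time and has $\|B\|_{\theta,[-T,T]}\le h^{-0.001}$. Then $X$ and $B$ move by $O(h^{0.99})$ in time $\tau$. The exceptional event may be discarded, since all integrands below are $O(1/h)$ and vanish unless such a visit occurs.

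\step{Step 1: The density.} Let $|y_0|\le7$. Differentiating $s\mapsto f(X_s+B_\tau-B_s)$ gives
\[
(\chi f)(X_\tau)=\chi(X_0)f(X_0+B_\tau)+\int_0^\tau(\chi b)(X_s)f'(X_s+B_\tau-B_s)\,ds+O(h^\infty).
\]
The standard deviation of $R_0(\tau)$ is at least $ch^{0.997}$. Conditioning on $\cF_0$, the first term on the right thus has integral $O(h^\infty)$. By stationarity,
\begin{equation}\label{duhamel}
\mu(f)=\int_0^\tau\tilde\E\big[(\chi b)(X_0)f'(X_0+B_s)\big]ds+O(h^\infty).
\end{equation}
Hence $|\mu(f)|\le Ch^{0.99}\mu(|y-y_0|\le Ch^{0.99})+O(h^\infty)$. Bounding the last measure by $C$ shows that $\mu\in C^{-0.01}$ locally in $(-7,7)$. So $\mu(|y-y_0|\le r)\le Cr^{0.99}$ for $|y_0|\le6$. Using this instead gives $|\mu(f)|\le Ch^{1.97}$, which is the first claim.

\step{Step 2: Decoupling.} Let $|y_0|\le4$ and $s\le\tau$. Put $\Xi=X_{-T}+B_0-B_{-T}$, so that $|\Xi-X_0|\le T$. By Gaussian regression,
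\begin{equation}\label{regress}
B_s=G_0+c_sR_{-T}(T)+G,
\end{equation}
where $G_0$ is generated by $W$ before time $-T$, and $G$ is independent of $(\cF_{-T},\Xi)$. Since $\int_0^Tr^\ep((r+s)^\ep-r^\ep)dr\le sT^{2\ep}/2$, we have $|c_s|\le Cs/T$. By (G3) and \eqref{memory}, $|B_s-G|\le h^{1.23}$ outside an event of mass $O(h^\infty)$.

Let $(\hat B_s,\hat G)$ be a copy of $(B_s,G)$, independent of everything else. The integral of
\[
\chi(X_{-T})(\chi b)(\Xi)f'(\Xi+G)
\]
is unchanged when $G$ is replaced by $\hat G$. Now replace $(\Xi,G)$ by $(X_0,B_s)$, and $(\Xi,\hat G)$ by $(X_0,\hat B_s)$. Each integrand changes by at most $C(AT^{0.1}h^{-1}+h^{1.23}h^{-2})$. It is $O(h^\infty)$ unless $|X_0-y_0|\le Ch^{0.99}$, an event of mass $O(h^{0.99})$ by Step 1. Therefore
\begin{equation}\label{decouple}
\tilde\E\big[(\chi b)(X_0)f'(X_0+B_s)\big]=\int b(y)\,\E f'(y+B_s)\,\mu(dy)+O\big((1+A)h^{0.14}\big).
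\end{equation}
Insert this in \eqref{duhamel}. The time integral of the main term may be extended to infinity at a cost $O(h^\infty)$, so
\[
\mu(f)=(b\mu)\big(a_\ep^{-1}|\nabla|^{-1/H}f'\big)+O\big((1+A)h^{2.13}\big).
\]
Let $D=a_\ep\partial|\nabla|^{-\alpha}$ and take $f=-h^{1-\alpha}D\psi$, where $\psi$ is another test function. We get $(D\mu-b\mu)(\psi)=O((1+A)h^{1.13})$. Hence $\|D\mu-b\rho\|_{C^{0.13}[-3,3]}\le C(1+A)$.

\step{Step 3: Truncation and logarithm.} The kernel of $D$ differs from $\tilde k'$ by an odd function which vanishes for $|z|<\ep^2$ and is $O(\ep|z|^{\alpha-2})$. By Step 1, $\rho(\cdot-z)-\rho$ is $O(|z|^{0.97})$ uniformly and $O(|z|^{0.84})$ in $C^{0.13}$. So $D\mu-\tilde k*\rho'$ is $O(\ep^{1-0.32})$ in $C^{0.13}[-2,2]$. Finally,
\[
\Big(\tilde k*(\log\rho)'-\frac{\tilde k*\rho'}{\rho}\Big)(y)=\int\tilde k'(z)\Big[\log\frac{\rho(y-z)}{\rho(y)}-\frac{\rho(y-z)}{\rho(y)}+1\Big]dz,
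\]
first for smooth $\rho$ and then by approximation. The bracket is $O(|z|^{1.81})$ in $C^{0.13}$, so the integral is bounded in that space.
\end{proof}

\subsection{Boltzmann's formula on steep slopes}

\begin{proposition}\label{steep}
Fix $A$. As $w(x)\to\infty$, which forces $\ep\to0$, we have $e_b(x)/w(x)\to0$. Moreover, in the chart at $x$, the oscillation of $\log\tilde\rho-2\int\tilde b$ on $[-4,4]$ tends to $0$. Both limits are uniform over $b\in\cA$.
\end{proposition}

\begin{proof}
Take any sequence with $w(x)\to\infty$. By Proposition \ref{schauder} we may assume that $\tilde b\to b_\infty$ and $\tilde\rho\to\rho_\infty$ uniformly on $[-5,5]$.

\step{Step 1: The memory vanishes.} Fix $t,\lambda>0$ and let $T=\varrho^{1/H}t$, which tends to $0$. For a small fixed $\delta>0$, write $M_0(T)/T^H=G_1+G_2$, where $G_1$ comes from $W$ before time $-\delta$. By (G3), the standard deviation of $G_1$ is $o(\ep)$. So $\{|G_1|>\lambda\}$ has vanishing mass, by Lemma \ref{harnack}. For small $\delta$ the same is true of $\{|B_{-\delta}|>\delta^{1/4}/\ep\}$.

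Outside the latter event, $|\tilde X_0|\le10$ implies $|X_{-\delta}-x|\le C\delta^{1/4}/\ep$. By chaining Lemma \ref{harnack}, this condition has mass at most $\exp(C\delta^{1/4}/\ep^2)$. The variable $G_2$ is independent of $X_{-\delta}$, and $\PP(|G_2|>\lambda)\le2e^{-c\lambda^2/\ep^2}$. Taking $\delta$ small, we conclude that $\tilde M_0(t)\to0$ in $\tilde\PP$-measure on $\{|\tilde X_0|\le10\}$.

\step{Step 2: The flux vanishes.} Let $f'\in C_c^\infty(-5,5)$. Transport $f'$ to the circle through the chart and subtract its mirror image. The result is odd, so it has an even periodic primitive $\Phi$. The identity $\E\Phi(X_T)=\E\Phi(X_0)$, the symmetry of $X$ and Lemma \ref{hit} give
\[
\tilde\E\big[f(\tilde X_t)-f(\tilde X_0);\,|\tilde X_0|\le8\big]=O(t^\infty),
\]
uniformly along the sequence. Here $\tilde X_t$ may be replaced by $\tilde X_0+t\tilde b(\tilde X_0)+\tilde M_0(t)+\tilde R_0(t)$, with an error $O(t^{1.04})$. Pass to the limit using Step 1, divide by $t$, and let $t\to0$. This gives $\int(b_\infty f'+\frac12f'')\rho_\infty=0$, that is, $\rho_\infty'=2b_\infty\rho_\infty$.

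Since $\int_{-1}^1\rho_\infty=1$, the limit is positive, and the second claim follows. Also $\tilde e\to0$ as a distribution, and hence uniformly on $[-2,2]$ by Proposition \ref{schauder}.
\end{proof}

\section{The two streams}

We now identify the limit of the stationary law near the top of the potential. Let $\omega(r)$ be the supremum of $|e_b(x)|/w(x)$ over small $\ep$, over $b\in\cA$ and over $w(x)\ge r$. Fix $w_0\ge200$, depending on $A$, such that $\omega(w_0)\le1/4$ and the oscillation in Proposition \ref{steep} is at most $1$ when $w(x)\ge w_0$. Let $\cB_\pm$ be the set of $b\in\cA$ such that
\begin{align}
&|b-g|\le2\ \text{ where }w\le w_0,&&|b-g|\le1+w\,\omega(w)\ \text{ where }w>w_0,\label{B1}\\
&|b|\le0.6\ \text{ on }[0,\ell-25],&&|b\mp\tfrac12|\le\sqrt\eta\ \text{ on }[3m,n+m].\label{B2}
\end{align}
These two sets are disjoint, convex, compact for the uniform norm, and nonempty for large $A$. Where $w>w_0$ and $|x|\le L-\ep$, their elements point away from $0$ and satisfy $|b|\ge w/2$.

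Put
\[
\beta(y)=\operatorname{sign}(y)\Big(\frac{3|y|}{t_0}\Big)^{2/3},\qquad \cV(y)=2\int_{|y|}^{t_0/3}\beta,\qquad u(t)=\int_0^{t_0}\frac{2(s/t_0)^2}{t+s}\,ds .
\]
For $b\in\cB_\pm$ we have $\ep b(y/\ep)\to\beta(y)$ locally uniformly in $|y|<t_0/3$. Add the estimates of Proposition \ref{steep} over $O(\ep^{-2})$ charts, and use Lemma \ref{harnack} where $w$ is bounded. Since $\nu$ is a probability measure, this gives
\begin{equation}\label{ldp}
\log\nu(I_x)=-\ep^{-2}\big(\cV(\ep x)+o(1)\big)
\end{equation}
uniformly in $x$ and $b$. The function $u$ satisfies $0<u\le1$, $-2/t_0\le u'<0$ and
\begin{equation}\label{uexp}
u(t)=1-\eta t/n+O\big((\eta t/n)^{3/2}\big).
\end{equation}

\subsection{The force left by the climb}
Consider a sequence $\ep\to0$ and drifts $b_\ep\in\cB_\pm$. By Proposition \ref{schauder}, along a subsequence $b_\ep\to b$ and $\rho_{b_\ep}/\nu_{b_\ep}(I_0)\to\rho$, locally uniformly on $(-\ell-1,\ell+1)$. For $x_1<x_2<\ell+1$ and $a\in[0,1]$, consider the ordinary diffusion
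\begin{equation}\label{Z}
dZ_t=\big(b(Z_t)+u(a+t)\big)dt+dW_t,\qquad Z_0=-x_1,
\end{equation}
stopped at its exit time $\zeta$ from $(-x_2,x_2)$.

\begin{proposition}\label{cycles}
Let $x_0<\ell+1$ and $\lambda>0$. There are points $x_0<x_1<x_2<\ell+1$ and a finite measure $\pi$ on $[0,1]$ with the following property. If $q$ is the expected occupation density of \eqref{Z}, integrated against $\pi(da)$, then $\|\rho-q-\check q\|_{L^1[-x_0,x_0]}\le\lambda$.
\end{proposition}

\begin{proof}
Masses now refer to $\PP/\nu(I_0)$. Take $x_1$ with $w(x_1)>2w_0$, and a small $\delta>0$. Call $t$ an \emph{arrival} if
\[
|X_t|=x_1,\qquad |X|>x_1\text{ on }[t-1,t),\qquad\max_{[t-1,t]}|X|\ge\delta/\ep .
\]
Its \emph{cycle} lasts until $X$ next leaves $(-x_2,x_2)$. Arrivals are at least one time unit apart, and cycles are disjoint for small $\ep$.

\step{Step 1: The cycles carry almost all the mass.} Suppose that $|X_0|\le x_0$. Let $t$ be the first visit to $\pm x_1$ after the last visit to $\pm x_2$ before time $0$. If $t$ is an arrival, then $0$ belongs to its cycle. Otherwise one of the following happens during $[t-1,t]$:
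\begin{itemize}
\item[(a)] $|X|$ stays in $(x_1,\delta/\ep)$ and then reaches $x_1$;
\item[(b)] $|X|$ goes from $x_1$ to $x_2$ and back.
\end{itemize}
We show that in a given time window of length $2$, both events have small mass as $\ep\to0$.

In case (a) there is $s\in\frac12\mathbb Z$ such that $|X|$ stays in $(x_1,\delta/\ep)$ from time $s$ until it hits $x_1$, at a time in $[s+\frac12,s+1]$. Let $r_j=2^jw(x_1)$, for $j$ from $0$ to the first index with $r_j\ge w(\delta/\ep)$. Let $\vs_j$ be the first time after $s$ at which $w(X)\le r_j$. By \eqref{xs}, the set $\{w\le r_j\}$ is covered by $O(K_j)$ charts, where
\[
K_j=r_j^{1/2}+\ep^{1/2}r_j^{5/2}.
\]
A unit of time consists of $O(r_j^2)$ time units of these charts. By Lemmas \ref{harnack} and \ref{hit}, $\{\vs_j\le s+1\}$ has mass at most $e^{CK_j}$. By (G1) and \eqref{memory}, outside an event of mass $\sum_je^{-K_j}+o(1)$ we therefore have $\|B\|_{\theta,[\vs_j,\vs_j+1]}\le CK_j^{1/2}$ for all $j$ with $\vs_j\le s+1$.

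Between $\vs_{j+1}$ and $\vs_j$ the path moves inwards against a drift of at least $r_j/2$. Hence
\[
(\vs_j-\vs_{j+1})^{1-\theta}\le CK_{j+1}^{1/2}/r_j\le C\big(r_j^{-3/2}+(\ep r_j)^{1/2}\big)^{1/2}.
\]
If $w(x_1)$ is large and $\delta$ is small, these durations add up to less than $1/2$, which is impossible. So the mass of (a) is as small as we wish.

In case (b) the path moves inwards from the level $w=r:=w(x_2)$ to the level $w=r/2$. If this takes a time $d$, the noise must supply at least $cr^{-1/2}+dr/4\ge cr^{1/5}d^\theta$. A detour through the bottom of the well would need even more. The event that $X$ visits $[-x_1,x_1]$ in the window has mass at most $C(x_1)$. Applying (G1) and \eqref{memory} at the first such visit, we see that (b) has small mass when $x_2$ is close to $\ell+1$.

Next, $b_\ep(x)\operatorname{sign}(x)\ge-3$ on $(-x_2,x_2)$ and $|b_\ep|\le3$ on $[-\ell,\ell]$. Suppose that $|X_s|<x_2$ and $\|M_s\|_{\theta,[0,1]}\le\lambda_0$. By the tube estimate, $X$ leaves $(-x_2,x_2)$ before time $s+1$ with conditional probability at least $c$, where $c$ does not depend on $x_1$ or $x_2$. So the small masses above, for the windows corresponding to $t\in[-i-1,-i]$, are multiplied by the summable factors $(1-c)^i$. Likewise, staying in $(-x_2,x_2)$ during $[-S,0]$ has mass at most $C(x_2)(1-c)^S+o(1)$.

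Choose $\delta$ and $x_1$, then $x_2$, then $S$. For small $\ep$, the event that $|X_0|\le x_0$ but $0$ lies in no cycle begun in $[-S,0]$ has mass at most $\lambda$.

\step{Step 2: The memory at an arrival.} Let $\vs$ be the arrival in $[0,1)$, if there is one. This event has bounded mass. We claim that on $\{X_\vs=-x_1\}$, the uniform distance on $[0,S]$ from $M_\vs$ to the set
\begin{equation}\label{profiles}
\Big\{t\mapsto\int_0^tu(a+r)\,dr:\ a\in[0,1]\Big\}
\end{equation}
tends to $0$ in measure.

Fix $S'>t_0+2$. The variable $\ep X_{-S'}$ is independent of the later increments of $\ep W$. We use \eqref{ldp}, (G2) and Schilder's theorem for Gaussian measures \cite{DS}. They show that these two objects, jointly with the part of $M$ generated after time $-S'$, obey a large deviation upper bound with speed $\ep^{-2}$ and rate $\cV(y_{-S'})+\frac12\int\dot\phi^2$. In this bound $M$ is represented by $M^0$ with $dW$ replaced by $d\phi$. Also $\ep B$ is exponentially equivalent to $\ep W$.

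Now $\nu(I_0)=\exp(-(\cV(0)+o(1))/\ep^2)$. So, outside an event of vanishing mass, all limit points satisfy
\begin{equation}\label{budget}
\cV(y_{-S'})+\frac12\int\dot\phi^2\le\cV(0).
\end{equation}
A corresponding limit $y$ of $\ep X$ is absolutely continuous, vanishes at time $\vs$, and solves $\dot y=\beta(y)+\dot\phi$ away from the bottom. There we have
\[
\tfrac12\dot\phi^2=\tfrac12\big(\dot y+\beta(y)\big)^2+\tfrac{d}{dt}\cV(y).
\]
Thus \eqref{budget} forces $\dot y=-\beta(y)$ away from the bottom, and $\dot\phi=0$ at the bottom.

The path therefore waits at the bottom, climbs to $0$ in time $t_0$, and stays there. Since $|y|\ge\delta$ somewhere in $[\vs-1,\vs]$, the climb ends at a time $\vs-a$ with $a\in[0,1]$. It comes from the left, because $X$ avoids $[-x_1,x_1]$ during $[\vs-1,\vs)$. Solving $\dot y=-\beta(y)$ gives $\dot\phi(\vs-a-s)=2(s/t_0)^2$ for $0\le s\le t_0$, and $\dot\phi=0$ elsewhere. The memory created by this noise is
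\[
\int_0^{t_0}\log\Big(1+\frac t{a+s}\Big)\,2(s/t_0)^2\,ds=\int_0^tu(a+r)\,dr .
\]
By (G3) and \eqref{memory}, the part of $M_\vs$ generated before $-S'$ is $O(S'^{H-1})$ outside an event of vanishing mass. Letting $S'\to\infty$ proves the claim.

\step{Step 3: Passage to the limit.} The parameter $a$ in \eqref{profiles} is determined by the value at $t=1$. Along a subsequence, its distribution on $\{X_\vs=-x_1\}$ converges to a finite measure $\pi$. Since $R_\vs$ is independent of $\cF_\vs$ and converges to a Brownian motion, the cycle converges in law to the stopped diffusion \eqref{Z}. Arrivals at $x_1$ give the mirror image.

By stationarity, the contribution to $\nu(f)$ of the cycles begun in $[-S,0]$ equals the expected integral of $f(X)$ over the first $S$ time units of the cycle begun in $[0,1)$. Let $\ep\to0$ and then $S\to\infty$. We find that $q+\check q\le\rho$, and by Step 1 the difference has integral at most $\lambda$ on $[-x_0,x_0]$.
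\end{proof}

\subsection{The ages of the streams}
For the class $\cB_\pm$, let $\mathsf t$ be the continuous function which vanishes for $x\le-\ell$, has slope $(1\pm\frac12\operatorname{sign}x)^{-1}$ on the two plateaus, and has slope $0$ elsewhere. It approximates the time at which the stream from the left passes $x$. We have
\begin{equation}\label{times}
\mathsf t(\ell)=8n/3,\qquad \mathsf t(0)=2n\ \text{ for }\cB_+,\qquad \mathsf t(0)=2n/3\ \text{ for }\cB_- .
\end{equation}
Given $C_1$, let $\cY$ be the compact convex set of pairs $(q,F)$ of $C_1$-Lipschitz functions on $[-\ell',\ell']$ such that
\begin{equation}\label{Y}
C_1^{-1}\le q\le C_1,\qquad q(-\ell')\ge2q(\ell'),\qquad\big|F-(1-\eta\,\mathsf t/n)\,q\big|\le\frac{\eta}{20}\,q .
\end{equation}
Let $\cY(b)$ be the convex subset of $\cY$ defined by
\begin{equation}\label{Yb}
\tfrac12q'=bq+F-1,\qquad\big|F-\check F-e_b\,(q+\check q)\big|\le\kappa\,(q+\check q).
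\end{equation}

\begin{proposition}\label{streams}
Let $\eta$ be small and $n$ large. There are $c_0,C_1>0$, independent of $A$, such that the following holds for small $\ep$ and all $b\in\cB_\pm$.

\noindent(i) In every chart $\tilde\rho\ge c_0$ on $[-4,4]$, and $|e_b|\le3/2$ where $w\le w_0$.

\noindent(ii) The set $\cY(b)$ is nonempty.
\end{proposition}

\begin{proof}
It is enough to argue along a subsequence as in Proposition \ref{cycles}. We take $x_0>\ell+7/8$ so large that $[-x_0,x_0]$ contains the charts at all points with $w\le w_0$. In the limit $g(x)=(\ell+1-x)^{-2}-1$ for $x\ge\ell$. Hence $|b|\le65$ on $|x|\le\ell+7/8$, and $b\ge13$ on $x\ge\ell'$.

\step{Step 1: The equations.} Let $q$ be as in Proposition \ref{cycles}. Let $F$ be the same occupation density weighted by $u(a+t)$, so that $0\le F\le q$. Let $J$ be the probability of exit at $x_2$, integrated against $\pi$. Tanaka's formula for $(Z_t-x)_+$ gives $\frac12q'=bq+F-J$ on $(-x_1,x_2)$, with $q(x_2)=0$. That is,
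\begin{equation}\label{green}
q(x)=2J\int_x^{x_2}\exp\Big(-2\int_x^y(b+F/q)\Big)dy .
\end{equation}
It follows that $q\le CJ$ on $[-\ell',x_2]$, and that $q\ge cJ$ on $[-\ell',\ell']$ with an absolute $c$. It also follows that $q(\ell')\le J/13$ and $q(-\ell')\ge J/5$. Tanaka's formula for $u(a+t)(Z_t-x)_+$ gives
\[
\tfrac12|F'|\le J+(|b|+1)q+\int_x^{x_2}q .
\]
As $\int_{I_0}\rho=1$, the flux $J$ stays bounded above and below when $\lambda\to0$. So $q$ and $F$ are equi-Lipschitz on $[-x_0,x_0]$, with constants on $[-\ell',\ell']$ which do not depend on $A$.

Passing to a limit as $\lambda\to0$, we obtain $\rho=q+\check q$ and $\frac12\rho'=b\rho+F-\check F$. In particular $\rho>0$ and $|\frac12(\log\rho)'-b|\le1$. With the choice of $w_0$, this gives an absolute lower bound $c_0$ in all charts. By Proposition \ref{schauder}, $e_{b_\ep}\to(F-\check F)/\rho$ uniformly where $w\le w_0$. This proves (i).

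\step{Step 2: The time needed to enter.} Return to the diffusion \eqref{Z}, and let $T$ be its hitting time of $-\ell'$. For $j=0,2$ define $s_j$ on $[-x_2,-\ell']$ by
\[
s_j(-x_2)=0,\qquad s_j'(x)=\exp\Big(-2\int_{-x_2}^x(b+j)\Big).
\]
The interval has length at most $1/4$ and $s_2$ is convex. So $s_2'\ge4s_2$ and $s_2\le s_0\le e\,s_2$. Until $T\wedge\zeta$, the process $s_0(Z_t)$ is a submartingale and $e^{4t}s_2(Z_t)$ is a supermartingale. Therefore $\E[e^{4T}\mid T<\zeta]\le e$.

Only paths with $T<\zeta$ contribute to $J$, or to $q$ and $F$ on $[-\ell',\ell']$. We condition on this event and normalize it to have mass one.

\step{Step 3: The time needed to cross.} All constants in this step are absolute. Until time $t_*=t_0/20-1$, the process $Z$ coincides with the diffusion $Z^*$ in which $u$ is replaced by $u\vee0.9$. By \eqref{B2}, the drift of $Z^*$ is at least $0.3$ on $|x|\le\ell-25$. It is bounded on $|x|\le\ell+7/8$, and it points outwards on $|x|\ge\ell'$.

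By comparison with a homogeneous diffusion, $Z^*$ exits at $x_2$ with probability at least $c$. From any point with $|x|\ge\ell-25$ it is stopped within unit time with probability at least $c$, so the time spent there has exponential tails. As in \eqref{green}, its expected local time at $x\in[-\ell',\ell']$ is at most $C$, from any starting point and time. The local times therefore have bounded second moments. For $Z$ itself, the same formula gives the bound $e^{Cn}$.

Apply It\^o's formula to a function whose slope is $1$ on $[-\ell,\ell]$ and $0$ outside $[-\ell',\ell']$. With the exponential tails above, this shows that $Z^*$ survives until time $t$ with probability at most $e^{Cn-ct}$. So the expected local time of $Z$ after $t_*$ is at most $e^{Cn-cn/\eta}$. For small $\eta$ this tends to $0$ as $n\to\infty$. In particular $J\ge c$ for large $n$.

Next apply It\^o's formula to $\mathsf t$, smoothed at unit scale. For $t\le Cn$, the drift of $\mathsf t(Z^*)$ is $1+O(\sqrt\eta)$ on $3m\le|x|\le n+m$. It is bounded elsewhere, and the expected time spent elsewhere is $O(m)$. The martingale part is of order $\sqrt n$. Hence
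\[
\sup_{t\le\zeta}|\mathsf t(Z_t)-t|\le C\sqrt\eta\,n
\]
with probability tending to $1$ as $n\to\infty$, uniformly in $b,a,x_1,x_2$. On this event \eqref{uexp} gives $u(a+t)=1-\eta\,\mathsf t(Z_t)/n+O(\eta^{3/2})$. On its complement we use the Cauchy--Schwarz inequality for the local times. For small $\eta$ and large $n$, we conclude that
\[
\big|F-(1-\eta\,\mathsf t/n)\,q\big|\le\eta q/30\qquad\text{on }[-\ell',\ell'].
\]

\step{Step 4: Conclusion.} Divide the limiting pair of Step 1 by $J$. For large $C_1$ it satisfies \eqref{Y} with strict inequalities. Keep the ratio $F/q$ and the value $q(\ell')$, and solve the linear equation in \eqref{Yb} with $b_\ep$ in place of $b$. The resulting pairs converge to $(q,F)$, so they belong to $\cY(b_\ep)$ for small $\ep$.
\end{proof}

\section{Proof of Theorem \ref{main}}

We combine the preceding estimates in a fixed point argument, carried out separately in $\cB_+$ and in $\cB_-$.

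By Propositions \ref{schauder} and \ref{streams}, on $\cB_\pm$ we have $|e_b|\le2w$ and $[e_b]_{0.13}\le C(1+A)$. Interpolation gives
\begin{equation}\label{interp}
[e_b]_{0.1}\le C(1+A)^{10/13}.
\end{equation}
For fixed $\ep$, these bounds, the H\"older and lower bounds on $\rho_b$, and Proposition \ref{erg} show that $b\mapsto e_b$ is continuous on $\cB_\pm$ for the uniform norm. So the graph $\Gamma=\{(b,y):b\in\cB_\pm,\ y\in\cY(b)\}$ is closed.

\begin{proposition}\label{fixed}
Let $g_1$ be odd, with $|g_1|\le\kappa$ and $[g_1]_{0.1}\le1$. Then each of the sets $\cB_+$ and $\cB_-$ contains a solution of $b+e_b=g+g_1$.
\end{proposition}

\begin{proof}
\textit{Step 1: A map on the graph.} For $(b,(q,F))\in\Gamma$, define on $[-\ell',\ell']$
\[
v=\frac Fq,\qquad U=v+\check v,\qquad p=\frac q{q+\check q},\qquad\hat g=g+g_1+(pU-\check v)-e_b,\qquad\hat\rho=\exp\Big(2\int_0^x\hat g\Big).
\]
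Since $pU-\check v=(F-\check F)/(q+\check q)$, the function $\hat g$ is odd and $|\hat g-g|\le2\kappa$. Consider on $[-\ell',0]$ the problem
\begin{equation}\label{bvp}
\hat p'=2U\hat p(1-\hat p)-2\hat J/\hat\rho,\qquad\hat p(-\ell')=p(-\ell'),\qquad\hat p(0)=\tfrac12 .
\end{equation}
We have $2/3\le p(-\ell')<1$. The solution of the initial value problem is strictly decreasing in $\hat J$. It increases in $x$ when $\hat J=0$, and it reaches $0$ when $\hat J$ is large. So \eqref{bvp} has a unique solution $(\hat p,\hat J)$, which depends continuously on the data and has $\hat J>0$. It takes values in $(0,1)$, because $\hat p'<0$ at both ends of this interval.

Extend $\hat p$ by $\hat p(x)=1-\hat p(-x)$, so that the differential equation holds on $[-\ell',\ell']$. Set
\[
\Psi=g+g_1-e_b+(p-\hat p)\,U\,\mathbf 1_{[-\ell',\ell']}.
\]
This is an odd function which depends continuously on the point of $\Gamma$. On $[-\ell',\ell']$ it satisfies
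\begin{equation}\label{Psi}
\Psi=\hat g-\hat p\,v+(1-\hat p)\,\check v .
\end{equation}

\step{Step 2: $\Psi$ takes values in $\cB_\pm$.} Condition \eqref{B1} follows from \eqref{Psi} on $[-\ell',\ell']$. Elsewhere it follows from Proposition \ref{streams}(i) and the definition of $\omega$.

To check \eqref{B2}, write $z=\hat p-\frac12$. On $[-\ell',0]$,
\[
z'=-2Uz^2+Q,\qquad Q=\frac U2-\frac{2\hat J}{\hat\rho},\qquad z(-\ell')>0=z(0).
\]
Up to factors $1+O(\eta^2)$, the function $\hat\rho$ equals $1$ on the bottlenecks, equals $4/3$ on the plateau, and is at least $1$ everywhere. We have $U=2+O(\eta)$. More precisely, by \eqref{times} and \eqref{Y}, $U$ is within $\eta/10$ of $U_{\rm out}$ to the left of the plateau and of $U_{\rm in}$ to its right, where
\[
U_{\rm out}=2-\tfrac83\eta,\qquad U_{\rm in}=2-4\eta\ \text{ for }\cB_+,\qquad U_{\rm in}=2-\tfrac43\eta\ \text{ for }\cB_- .
\]
Integrate $z'\le Q$ over each bottleneck. Since $|z|\le1/2$ and $m=\eta^{-2}$, this gives
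\begin{equation}\label{capacity}
4\hat J\le\min(U_{\rm in},U_{\rm out})+\eta/10+O(\eta^2).
\end{equation}
At the first zero of $z$ we have $Q\le0$, so also $4\hat J\ge2-O(\eta)$. Thus $Q\le1/4+O(\eta)$ on $[-\ell,0]$, and on the plateau
\begin{equation}\label{riccati}
z'=\tfrac14-4z^2+O(\eta).
\end{equation}
By \eqref{capacity}, $Q>0$ on the side of the plateau where $U$ is larger. In a region where $Q>0$, the function $z$ can cross zero only upwards. This separates the two cases.

\noindent$\bullet$ For $\cB_+$ we have $U_{\rm out}>U_{\rm in}$. So $Q>0$ from $-\ell'$ to the right end of the plateau, and $z>0$ there. By \eqref{riccati}, $z=1/4+O(\eta)$ on the plateau, at distance at least $m$ from its left end.

\noindent$\bullet$ For $\cB_-$ we have $U_{\rm in}>U_{\rm out}$. So $Q>0$ from the left end of the plateau to $0$. As $z(0)=0$, we get $z<0$ on the plateau. Solving \eqref{riccati} backwards gives $z=-1/4+O(\eta)$ at distance at least $m$ from its right end.

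In both cases $z'\le-0.01$ at every point of $[-\ell,0]$ where $|z|\ge0.26$. Since $z\le1/2$ and $z(0)=0$, it follows that $|z|\le0.26$ on $[-\ell+25,0]$. By \eqref{Psi}, $\Psi=-2z+O(\eta)$ on $[-\ell,0]$. As $\Psi$ is odd, \eqref{B2} follows.

Finally, $(p-\hat p)U$ vanishes at $\pm\ell'$ and has a Lipschitz constant independent of $A$. By \eqref{interp}, $[\Psi]_{0.1}\le C+C(1+A)^{10/13}$. We choose $A$ so large that this is at most $A$.

\step{Step 3: A fixed point.} We use two classical theorems. A continuous map from a closed subset of a metric space into a convex subset of a Banach space has a continuous extension with values in that set \cite{Du}. A set-valued map of a nonempty compact convex subset of a Banach space into itself, with closed graph and nonempty convex values, has a fixed point \cite{Gl}.

Extend $\Psi$ to a continuous map $\cB_\pm\times\cY\to\cB_\pm$, and apply the second theorem to $(b,y)\mapsto\{\Psi(b,y)\}\times\cY(b)$. We obtain $(b,y)\in\Gamma$ with $\Psi(b,y)=b$.

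\step{Step 4: The correction vanishes.} At this point, \eqref{bvp} and \eqref{Psi} show that $\hat q=\hat p\hat\rho/\hat J$ satisfies $\frac12\hat q'=(b+v)\hat q-1$. This is also the equation of $q$. So $\hat q-q$ is a multiple of $E=\exp(2\int_0^x(b+v))$.

The ratios $\hat q(-\ell')/\hat q(\ell')$ and $q(-\ell')/q(\ell')$ are equal, and they are at least $2$. On the other hand $E(-\ell')<E(\ell')$, because $b$ is odd and $v>0$. Hence the multiple is zero. Therefore $\hat p=p$, and $\Psi=b$ reads $b+e_b=g+g_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal O$ be the set of positive even $C^2$ probability densities $\rho$ for which $g_1=k*(\log\rho)'-g$ satisfies $|g_1|<\kappa$ and $[g_1]_{0.1}<1$. This set is open. It is nonempty, because odd trigonometric polynomials approximate the Lipschitz function $g$ in $C^{0.1}$ and the Fourier transform of $k$ does not vanish.

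For $\rho\in\mathcal O$, Proposition \ref{fixed} and \eqref{determines} give $b_\pm\in\cB_\pm$ with $\rho_{b_+}=\rho_{b_-}=\rho$. These drifts are odd, so $V_\pm=-\int_0^xb_\pm$ are even and periodic. By \eqref{B2}, the stated inequalities hold at $x_*=n+m$. Smoothness is proved in Appendix \ref{appB}. All this holds for every sufficiently small $\ep$, and a rescaling of space and time gives the theorem on $\R/\mathbb Z$ for any $\sigma>0$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{erg}}\label{appA}

For a path $v$ on $[0,\infty)$, set
\[
\cD v(t)=\frac1{\Gamma(1+\ep)\Gamma(1-\ep)}\Big(\frac{v_t}{t^\ep}+\ep\int_0^t\frac{v_t-v_r}{(t-r)^{1+\ep}}\,dr\Big).
\]
Then $\int_0^t(t-r)^\ep\,\cD v(r)\,dr=\int_0^tv$. So adding $\int\cD v$ to $W$ adds $\int v$ to $B$. Since $0.1>1-1/(2H)$, Girsanov's theorem gives weak existence and uniqueness conditionally on $\cF_0$; see \cite{NO} and \cite[Lemma 3.6]{LPS}. Thus the conditional law of $(X_t)_{t\ge0}$ is a fixed kernel $\mathbf Q(X_0,M_0)$.

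Time averages of the shifted laws of $(X,W)$ are tight, since $b$ is bounded. Their limits are stationary solutions, because both the equation and the independence of future increments of $W$ pass to the limit.

For uniqueness we use a generalized coupling, in the spirit of \cite{HMS}. If $X_0=x$, the path $X'_t=X_t+(x'-x)(1-t)_+$ starts at $x'$ and solves the equation with the additional drift
\[
v=b(X)-b(X')-(x'-x)\mathbf 1_{[0,1]} .
\]
This drift vanishes after time $1$, and $\int_0^\infty|\cD v|^2\le C(1+\|B\|_{\theta,[0,1]})^{0.2}$. Novikov's condition therefore holds on $[0,\infty)$. Hence $\mathbf Q(x,M_0)$ and $\mathbf Q(x',M_0)$ are equivalent on events depending on times $t\ge1$.

For a stationary solution, the empirical measures have an a.s.\ limit $\Lambda$. It is also the limit of the backward averages, so it is $\cF_0$-measurable. By the equivalence above, the empirical measures converge to this same $\Lambda$ under $\mathbf Q(x,M_0)$ for every $x$. So $\Lambda$ is a function of the noise alone, and this function does not depend on the solution. It is shift invariant, hence deterministic, and equal to the marginal law. This proves uniqueness and the law of large numbers. Continuity follows from uniqueness, since limits of stationary solutions are stationary solutions. \qed

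\section{Smoothness of the potentials}\label{appB}

Here $\ep$ is fixed, and constants may depend on $\ep$ and $b$. Suppose that $\rho_b$ is smooth and positive, and that $b\in C^\gamma$ for some $\gamma\ge0.1$. We show that $b\in C^{\gamma+0.1}$. Iteration then gives $b\in C^\infty$.

We use the periodized test functions of Proposition \ref{schauder}, with $\tau=h^{1.99}$. Identity \eqref{duhamel} holds on the whole circle, with $\chi=1$. Put $f_s=\E f(\cdot+B_s)$. It suffices to improve \eqref{decouple} to
\begin{equation}\label{better}
\E\big[b(X_0)f'(X_0+B_s)\big]=\E\big[b(X_0)f_s'(X_0)\big]+O(h^{\gamma+0.15}),\qquad s\le\tau .
\end{equation}
Indeed, the end of Step 2 of that proof then gives $D\rho_b-b\rho_b\in C^{\gamma+0.14}$.

Let $Y_t=X_{-1}+B_t-B_{-1}$, and let $v=\cD(b(Y)\mathbf 1_{[-1,0]})$, with time origin $-1$. Put $\cE_t=\exp(\int_{-1}^tv\,dW-\frac12\int_{-1}^tv^2)$. By Girsanov's theorem, the difference of the two expectations in \eqref{better} is
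\[
\E\big[\cE_\tau\,b(Y_0)\big(f'(Y_s)-f_s'(Y_0)\big)\big].
\]
We take $T=h^{1/2}$ and split $\cE_\tau=\cE_{-T}+\Theta$.

\step{Step 1: The term $\cE_{-T}$.} Given $\cF_{-T}$, the variable $Y_0$ is Gaussian, with some mean $\bar y$ and a standard deviation of order $T^H\gg h$. The part of the product of $b$ and its density at frequencies of order $1/h$ is therefore $O(T^{-H}h^\gamma)$, with rapid decay away from $\bar y$. By \eqref{regress}, this product is integrated against
\[
y\mapsto\E\big[f'(y+G_0+c_s(y-\bar y)+G)\,\big|\,\cF_{-T}\big]-f_s'(y).
\]
This function contains only frequencies of order $1/h$. We have $|c_s|\le Ch^{1.49}$, $G_0=O(h^{1.74})$ in every $L^p$, and $\operatorname{Var}B_s-\operatorname{Var}G=O(h^{3.48})$. So its local $L^1$ norm is $O(h^{0.49})$, with at most linear growth in $|y-\bar y|$. The contribution of $\cE_{-T}$ is thus $O(h^{\gamma+0.2})$.

\step{Step 2: The term $\Theta$.} Let $\psi$ be smooth, zero near $-1$ and equal to $1$ on $[-1/2,1]$. Adding $z\int\cD\psi'$ to $W$ replaces $Y$ by $Y+z\psi$. Let $\Theta^z$ be the shifted variable $\Theta$, multiplied by the Cameron--Martin density of this shift.

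The operator $\cD$ needs only H\"older regularity $0.01$ in time. So the shifted $v$ is a function of $z$ of class $C^{\gamma-0.03}$, with a norm at time $t$ bounded by
\[
C\big(|t|^{-\ep}+|1+t|^{-\ep}\big)\big(1+\|Y\|_{\theta,[-1,0]}\big)^{0.03}.
\]
In particular the shifted exponentials have moments of all orders. The stochastic integral over $[-T,\tau]$ is $O(T^{0.4})$ in $C^{\gamma-0.03}([-1,1];L^p)$, for every $p$. By Kolmogorov's criterion,
\[
\E\,\|z\mapsto\Theta^z\|_{C^{\gamma-0.05}[-1,1]}\le CT^{0.4}.
\]
For a smooth probability density $\varphi_0$ supported in $(-1,1)$, the Cameron--Martin formula gives
\[
\E\big[\Theta\,b(Y_0)f'(Y_s)\big]=\E\int\varphi_0(z)\,\Theta^z\,b(Y_0+z)\,f'(Y_s+z)\,dz .
\]
The function $f'$ has bounded $L^1$ norm on the circle and frequencies of order $1/h$. So the right-hand side is $O(T^{0.4}h^{\gamma-0.05})=O(h^{\gamma+0.15})$. The same argument applies to $f_s'(Y_0)$. This proves \eqref{better}. \qed

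\begin{thebibliography}{99}

\bibitem{DR} A. Debussche and M. Romito, Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise, \emph{Probab. Theory Related Fields} 158 (2014).

\bibitem{DS} J.-D. Deuschel and D. Stroock, \emph{Large Deviations}, Academic Press, 1989.

\bibitem{Du} J. Dugundji, An extension of Tietze's theorem, \emph{Pacific J. Math.} 1 (1951).

\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).

\bibitem{FW} M. Freidlin and A. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{Gl} I. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952).

\bibitem{GCM} T. Guggenberger, A. Chechkin and R. Metzler, Fractional Brownian motion in superharmonic potentials and non-Boltzmann stationary distributions, \emph{J. Phys. A} 54 (2021), 29LT01.

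\bibitem{Ha} M. Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, \emph{Ann. Probab.} 33 (2005).

\bibitem{HMS} M. Hairer, J. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory Related Fields} 149 (2011).

\bibitem{HR} E. M. Haress and A. Richard, Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise, arXiv:2306.16272.

\bibitem{LPS} X.-M. Li, F. Panloup and J. Sieber, On the (non-)stationary density of fractional-driven stochastic differential equations, arXiv:2204.06329.

\bibitem{MS} B. Meerson and P. Sasorov, Fractional Brownian motion in confining potentials: non-equilibrium distribution tails and optimal fluctuations, arXiv:2407.08461.

\bibitem{NO} D. Nualart and Y. Ouknine, Regularization of differential equations by fractional noise, \emph{Stochastic Process. Appl.} 102 (2002).

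\bibitem{PTV} F. Panloup, S. Tindel and M. Varvenne, A general drift estimation procedure for stochastic differential equations with additive fractional noise, arXiv:1903.10769.

\bibitem{SD} R. Schwank and M. Drton, Fingerprints of feedback cycles in stationary diffusions, arXiv:2611.11288.

\bibitem{WMR} K. Wiese, S. Majumdar and A. Rosso, Perturbation theory for fractional Brownian motion in presence of absorbing boundaries, arXiv:1011.4807.

\end{thebibliography}

\end{document}
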